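# A conservation law for Nesterov acceleration: gains and losses of transitions to the strongly convex regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Fang introduced damping and inertial coefficients that pass from the convex to the strongly convex Nesterov values along a transition function $S$. Their estimates worsen as the transition slows down, whereas their experiments improve. We ask what remains of a transition after it is over. On a quadratic mode of curvature $\lambda>\mu$, it multiplies the envelope of the objective residual by a permanent factor $G(\lambda)$. If $\int(1-S)^2<\infty$, then $\log G$ has mean zero for an explicit measure that does not depend on $S$, so no such transition strictly dominates another. Nevertheless, the losses of all transitions lie in one window: $G<1$ for $\lambda\ge6\mu$ in continuous time, and for $\lambda\ge25\mu$ in discrete time. If $\int(1-S)^2=\infty$, a case excluded in the original framework, then $G\equiv0$. For the continuous dynamics we also determine the exact order of the energy on smooth nonquadratic objectives, uniformly as $\mu\downarrow0$.

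**Keywords:** Nesterov acceleration; transition functions; conservation law; orthogonal polynomials; sharp convergence rates

## 1 Introduction

### 1.1 Problem setting and motivation

Let $\Phi$ be a continuously differentiable, $\mu$-strongly convex function on a real Hilbert space, with $\mu>0$, minimizer $x^*$ and minimum $\Phi^*$. We study the dynamic

$$\ddot x(t)+\delta(t)\dot x(t)+\nabla\Phi(x(t))=0,\qquad t>t_0,\tag{1}$$

and Nesterov's method

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-s\nabla\Phi(y_k),\qquad x_0=x_1.\tag{2}$$

Put $h=\sqrt{s\mu}\in(0,1)$. The *strongly convex endpoint* is the classical choice $\delta\equiv2\sqrt\mu$ or $\beta_k\equiv\beta:=(1-h)/(1+h)$ [2].

A *transition function* is a concave $C^1$ function $S:[0,\infty)\to[0,1)$ such that

$$S(0)=0,\qquad \lim_{r\to\infty}S(r)=1,\qquad 2S'+S^2\le1 .$$

Then $S'>0$, $\kappa:=S'(0)\le1/2$ and $\gamma:=1+1/\kappa\ge3$. He and Fang [1] associate with $S$ the damping

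$$\delta(t)=\sqrt\mu\,\Big(\frac{1+S'}{S}+S\Big)(\sqrt\mu\,t)\tag{3}$$

and the sampled inertial coefficients

$$\beta_k=\frac{(\sigma_k-h)(1-h\sigma_{k+1})}{(1-h^2)\sigma_{k+1}},\qquad \sigma_{k+1}=h+(1-h)S(kh).\tag{4}$$

The damping starts like the convex choice $\gamma/t$ of [3] and tends to $2\sqrt\mu$. On smooth problems, both forward-backward schemes of [1] reduce to (2). Set

$$\xi=\int_0^\infty(1-S)\,dr,\qquad J=\int_0^\infty(1-S)^2\,dr .$$

Assuming $\xi<\infty$, He and Fang prove the rate $O(\min\{t^{-2},e^{-\sqrt\mu t}\})$ and its discrete analogue. Their exponential bounds contain the factor $e^\xi$, which penalizes slow transitions. In their experiments, however, slow transitions beat both fast ones and the endpoint, even at high accuracy. This raises a question: *does a transition give a permanent advantage, on which problems, and at what price?*

### 1.2 Earlier results and their limitations

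The equality branch $S(r)=\tanh(r/2)$ appears in Luo and Chen [4] and Kim and Yang [5]. Its discrete counterpart is Algorithm 5 of Chambolle and Pock [6]. These works give upper bounds, which cannot show that one method is slower than another.

Sharp exponents are known for constant coefficients. For the endpoint dynamic, the worst-case objective exponent is $\frac43\sqrt\mu$ (Aujol, Dossal and Rondepierre [7]; see also [8]). Pokutta and Stellato [9] determined the exact factor for the endpoint algorithm. Ushiyama [10] obtains a larger exponent from a transition with a different limit. For the convex damping, the rate $t^{-\gamma}$ on quadratic-like objectives is known [3, 11].

On quadratics, Kindermann [13] expressed (2) through orthogonal polynomials. Scieur and Pedregosa [14] showed that average-case optimal methods converge to Polyak's method and share its root convergence factor. Root factors are too coarse for our question, because all transitions have the same one on each quadratic mode.

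### 1.3 Contributions and organization

We compare a transition with the endpoint through its *profile* $G(\lambda)$. This is the limiting ratio of the envelopes of their objective residuals on $\Phi(x)=\lambda x^2/2$, so $G<1$ is a gain. Define the probability measure

$$d\nu_s(\lambda)=\frac{\sqrt\mu\;d\lambda}{\pi\lambda\sqrt{(\lambda-\mu)(1-s\lambda)}},\qquad \mu<\lambda<1/s,$$

where $s=0$ stands for continuous time. It is the image of $\frac2\pi\frac{d\omega}{1+\omega^2}$ on $(0,\infty)$ under

$$\lambda=\mu\,\frac{1+\omega^2}{1+s\mu\,\omega^2}.\tag{5}$$

Integrals against $\nu_s$ are understood as improper integrals. Our results are the following.

- **Conservation.** If $J<\infty$, then $\int\log G\,d\nu_s=0$. If $J=\infty$, then $G\equiv0$. In discrete time, any two different coefficient sequences of the first kind each beat the other on some quadratic (Theorems 2.2 and 3.1).
- **A threshold common to all transitions.** For the dynamic started at $t_0=0$, we have $G<1$ on $[6\mu,\infty)$. For the algorithm, $G<1$ on $[25\mu,1/s)$ for every step size. In both cases $G\le(C\mu/\lambda)^{\gamma/2}$ there, with an absolute constant $C$ (Theorems 2.4 and 3.2). In continuous time the exponent is sharp, and $6$ cannot be replaced by $3.3$.
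- **Nonquadratic objectives.** We raise the exponent of [1] from $\sqrt\mu$ to $\frac43\sqrt\mu$ and remove the assumption $\xi<\infty$. On a fixed smooth strongly convex objective, the four families of [1] have energy of exact order $(t^{-1}+\sqrt\mu)^\gamma e^{-2\sqrt\mu t}$, uniformly for small $\mu$ (Theorem 2.5 and Corollary 2.6).

The mechanism behind the conservation law is classical. It underlies Szegő's theorem, the sum rules for Jost functions [15, 16], and the Bode–Poisson integrals of control theory [17]. We give direct proofs for (1) and (2). The thresholds need a separate argument, which uses the concavity and admissibility of $S$.

Section 2 treats the dynamics and Section 3 the algorithms. Section 4 computes the profiles of the hyperbolic family.

## 2 Continuous-time dynamics

In Sections 2.1 and 2.2 we rescale time so that $\mu=1$; thus $\lambda$ stands for $\lambda/\mu$. Then

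$$\delta=2+\varepsilon,\qquad \varepsilon=\frac{S'+(1-S)^2}{S}.\tag{6}$$

The function $\varepsilon$ is continuous and strictly decreases to $0$, and $t\varepsilon(t)\to\gamma$ as $t\downarrow0$. It is integrable at infinity exactly when $J<\infty$. Differentials of $\delta$ are taken in the Stieltjes sense.

### 2.1 The profile and its conservation law

For $t_0\ge0$, let $u$ solve $\ddot u+\delta\dot u+\lambda u=0$ with $u(t_0)=1$ and $\dot u(t_0)=0$. Equivalently, $u(t_0)=1$ and

$$\dot u(t)=-\lambda\int_{t_0}^te^{-\int_r^t\delta}\,u(r)\,dr.\tag{7}$$

Picard iteration applies also when $t_0=0$. It gives a unique solution, entire in $\lambda$, with $|u-1|\le\cosh(\sqrt{|\lambda|}\,(t-t_0))-1$.

For the endpoint, $\dot u^2+2u\dot u+\lambda u^2=\lambda e^{-2(t-t_0)}$. For $\lambda>1$ we therefore define

$$G(\lambda)=\lim_{t\to\infty}\lambda^{-1}e^{2(t-t_0)}\big(\dot u^2+2u\dot u+\lambda u^2\big).$$

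To see that the limit exists, put $\rho=\delta/2$ and $E=\dot u^2+2\rho u\dot u+\lambda u^2$. Then

$$dE=-\delta E\,dt+2u\dot u\,d\rho.\tag{8}$$

Suppose that $\rho(T)<\sqrt\lambda$. For $t\ge T$ we have $E>0$ and $E\ge2(\sqrt\lambda-\rho)|u\dot u|$, so

$$|d\log E+\delta\,dt|\le d\log(\sqrt\lambda-\rho).$$

Hence $E\exp\int_T^t\delta$ has a finite positive limit. It follows that $G(\lambda)$ exists, that it vanishes exactly when $J=\infty$, and that

$$G(\lambda)\le\frac{\sqrt\lambda-1}{\lambda}\cdot\frac{E(T)}{\sqrt\lambda-\rho(T)}\exp\Big(2(T-t_0)-\int_T^\infty\varepsilon\Big).\tag{9}$$

The function $v=-\dot u/u$ satisfies

$$\dot v=\lambda-\delta v+v^2.\tag{10}$$

For large $t$ the right side exceeds a positive multiple of $1+v^2$, so $u$ has arbitrarily large zeros. Moreover, $\dot u^2+2u\dot u+\lambda u^2\ge(\lambda-1)u^2$, with equality at the extrema of $e^tu$. Thus $G(\lambda)$ equals $\limsup e^{2t}\Phi(u(t))$ divided by the same quantity for the endpoint.

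The following lemma serves in both continuous and discrete time.

**Lemma 2.1.** *Let $\Psi$ be continuous on $\{\operatorname{Re}z\ge0\}\setminus\{0\}$, holomorphic in its interior, and real on $(0,\infty)$. Suppose that $\Psi(1)=0$, that $z\Psi(z)\to0$ as $z\to0$, and that $\Psi(z)/z\to0$ as $z\to\infty$. Then*

$$\int_0^\infty\frac{\operatorname{Re}\Psi(i\omega)}{1+\omega^2}\,d\omega=0 .$$

*Proof.* The function $\Psi(z)/(1-z^2)$ is holomorphic in the open half-plane. Apply Cauchy's theorem on $\{r<|z|<R,\ \operatorname{Re}z>0\}$. The two arcs contribute $o(1)$ as $r\to0$ and $R\to\infty$, and $\Psi(-i\omega)=\overline{\Psi(i\omega)}$. ∎

**Theorem 2.2.** *Let $S$ be a transition function and $t_0\ge0$. If $J=\infty$, then $G\equiv0$. If $J<\infty$, then $G$ is positive and continuous, and*

$$\int\log G\,d\nu_0=0.$$

*In particular, if two transitions with $J<\infty$ satisfy $G_1\le G_2$ everywhere, then $G_1\equiv G_2$.*

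*Proof.* Only the case $J<\infty$ remains. Write $\lambda=1-z^2$ with $\operatorname{Re}z\ge0$, and set $y=e^{t-t_0}u$ and $D=\dot y+zy$. Then

$$\ddot y+\varepsilon\dot y=(z^2+\varepsilon)y,\qquad y(t_0)=\dot y(t_0)=1.$$

Let $P(t)=\exp\int_1^t\varepsilon$, with $P(0)=0$. Multiplying by $P\bar y$ and integrating gives $P\dot y\bar y=a+bz^2$ for $t>t_0$, where

$$a=P(t_0)+\int_{t_0}^tP\big(|\dot y|^2+\varepsilon|y|^2\big)>0,\qquad b=\int_{t_0}^tP|y|^2>0.$$

Therefore $P\operatorname{Re}(\bar z\dot y\bar y)=(a+b|z|^2)\operatorname{Re}z\ge0$, and so

$$|D|^2\ge|\dot y|^2+|z|^2|y|^2.\tag{11}$$

This shows that $D\ne0$ for $z\neq0$. For $z=0$ the same follows from $a>0$. Next,

$$\frac{\dot D}{D}=z-\varepsilon M,\qquad M(t,z):=\frac{\dot y-y}{D},\qquad |M|\le1+\frac1{|z|}.$$

When $t_0=0$ we also need a bound for small times. If $t\le1/(1+|z|)$, then (7) and the Picard bound give $|\dot u/u|\le4|\lambda|t$. By (11), $|M|\le4t(1+|z|)^2/|z|$ for these $t$.

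These bounds show that

$$\Psi(z)=-\int_{t_0}^\infty\varepsilon(t)M(t,z)\,dt$$

has the regularity required in Lemma 2.1 and is $O(\log|z|)$ at infinity. For fixed $t>t_0$, the function $M$ is continuous at $z=0$. Dominated convergence then gives $z\Psi(z)\to0$ as $z\to0$. At $z=1$ we have $u\equiv1$ and $M\equiv0$, so $\Psi(1)=0$.

Finally, $e^{\Psi(z)}=\lim_{t\to\infty}e^{-z(t-t_0)}D/(1+z)$. Taking $z=i\omega$ gives $\log G(1+\omega^2)=2\operatorname{Re}\Psi(i\omega)$, and Lemma 2.1 applies. The last assertion holds because $\log(G_2/G_1)$ is continuous, nonnegative and has integral zero. ∎

**Remark 2.3.** The constant $\xi$ of [1] measures the loss at the single curvature $\lambda=1$. There, with $t_0=0$, we have $u+S\dot u=\exp(-\int_0^tS)$. Hence

$$e^tu(t)=\int_0^t\exp\Big(\int_0^r(1-S)-\int_r^t\frac{1-S}{S}\Big)\frac{dr}{S(r)} .$$

It follows that $e^tu/t\to e^\xi$. This includes $\xi=\infty$, since for large $t$ and $r\ge3t/4$ the exponent is at least $\frac13\int_0^r(1-S)$. The endpoint has $e^tu=1+t$, so the ratio of the residuals tends to $e^{2\xi}\in(1,\infty]$.

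### 2.2 A threshold common to all transitions

By Theorem 2.2, a gain at some curvatures forces a loss at others when $J<\infty$. The loss can be arbitrarily large (Section 4). We now show that its location is bounded independently of $S$.

**Theorem 2.4.** *Let $S$ be a transition function and $t_0=0$. For $\lambda\ge5$,*

$$G(\lambda)\le\frac{12}{5}\Big(1-\frac1{\sqrt\lambda}\Big)\Big(\frac{e^2}{2(\lambda-1)}\Big)^{\gamma/2}.\tag{12}$$

*In particular, $G(\lambda)<0.91$ for all $\lambda\ge6$. If $J<\infty$, then $\{G>1\}$ is a nonempty open subset of $(1,6)$.*

*Proof. Choice of a switching time.* The function $v=-\dot u/u$ starts at $0$ and tends to $+\infty$ at the first zero of $u$. Since $\rho(0+)=\infty$, there is a first time $T$, before that zero, with $v(T)=\rho(T)$.

On $(0,T]$ we have $u\dot u<0$ by (7). By (8), $E\exp\int_T^t\delta$ is strictly increasing there. It tends to $0$ as $t\downarrow0$, because $E$ stays bounded. Hence

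$$0<E(T)=u(T)^2\big(\lambda-\rho(T)^2\big).$$

Thus $\rho(T)<\sqrt\lambda$, and (9) yields

$$G(\lambda)\le2\big(1-\lambda^{-1/2}\big)e^{X},\qquad X=2\int_0^T(1-v)+2\int_T^\infty(1-\rho).\tag{13}$$

*A subsolution.* Put

$$\underline v(t)=\frac{\lambda}{2/t+1/S(t)}.$$

By concavity, $S/t$ and $\underline v/t$ are nonincreasing. So the logarithmic derivatives of $S$ and $\underline v$ are at most $1/t$, which gives

$$\dot{\underline v}+\frac{1+S'}{S}\,\underline v\le\lambda.$$

Since $S\le t/2$, we also have $\underline v\ge\lambda S/2\ge S$. Therefore $\dot{\underline v}\le\lambda-\delta\underline v+\underline v^2$. By (10), the function $(v-\underline v)\exp\int_T^t(\delta-v-\underline v)$ is nondecreasing on $(0,T]$, and it tends to $0$ at $0$. Hence $v\ge\underline v$ on $(0,T]$, and

$$X\le2\int_0^\infty\big(1-\min\{\underline v,\rho\}\big)\,dt .$$

*Comparison with a linear transition.* The function $\underline v$ increases from $0$ to $\lambda$. Define $t_1$ by $\underline v(t_1)=1$, and set

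$$q=S(t_1)/t_1\le\kappa,\qquad c=\lambda/(1+2q).$$

Then $S(t_1)=1/c$. On $(0,t_1]$ we have $t/t_1\le\underline v\le1<\rho$. This interval thus contributes at most

$$t_1=\frac2q\int_0^{1/c}(1-c\sigma)\,d\sigma.$$

On $[t_1,\infty)$ we have $S'\le S/t\le q$, and so $\underline v\ge cS\ge1$. By (6),

$$\min\{\underline v,\rho\}-1\ge\frac{S'}{q}\min\Big\{cS-1,\ \frac{q+(1-S)^2}{2S}\Big\}.$$

Substituting $\sigma=S(t)$ and adding the two parts, we obtain

$$X\le\frac2q\Big(1-\int_0^1\min\Big\{c\sigma,\frac{1+q+\sigma^2}{2\sigma}\Big\}d\sigma\Big)=-\frac32+\frac{1+q}{2q}\log\frac{e^2(1+q)}{2c-1}.$$

Here the two branches meet at $\sigma^2=(1+q)/(2c-1)<1$.

*Estimate of the constants.* We have $2c-1\ge2(\lambda-1)/(1+2q)$. From $\log(1+x)\le x/\sqrt{1+x}$ and $q\le1/2$,

$$\frac{1+q}{2q}\log\big((1+q)(1+2q)\big)\le\frac{\sqrt{1+q}}2+\frac{1+q}{\sqrt{1+2q}}<1.68 .$$

Since $e^2<2(\lambda-1)$, $(1+q)/q\ge\gamma$ and $2e^{0.18}<12/5$, inequality (13) gives (12).

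The right side of (12) is largest for $\gamma=3$. It then decreases in $\lambda$ and equals $0.902\ldots$ at $\lambda=6$. The last assertion follows from Theorem 2.2. ∎

### 2.3 Nonquadratic objectives

We return to general $\mu$. Let $t_0>0$, let $x$ solve (1), and define

$$W(t)=\Phi(x(t))-\Phi^*+\tfrac12\|\dot x(t)\|^2,\qquad I(t)=\int_{t_0}^t\delta.$$

We assume $W(t_0)>0$. Call $\Phi$ *regular* if it is $C^2$ and its Hessian is Lipschitz on bounded sets. The symbol $\asymp$ denotes two-sided bounds up to positive constants.

The proof below uses the Lyapunov function of [7] and a perturbed energy of the kind used in [12].

**Theorem 2.5.** *Let $\delta$ be given by (3) for any transition function, or let $\delta\equiv2\sqrt\mu$.*

1. *For every $\mu$-strongly convex $\Phi$, one has $W(t)=O(e^{-2I(t)/3})$.*
2. *If in addition $\Phi$ is regular and $\nabla^2\Phi(x^*)\succeq m'\,\mathrm{Id}$ for some $m'>\mu$, then $W(t)\asymp e^{-I(t)}$.*
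3. *Fix a regular $m$-strongly convex $\Phi$, the function $S$, the time $t_0$ and the initial data. There is $\mu_0>0$ such that $W(t)\asymp e^{-I(t)}$ uniformly for $t\ge t_0$ and $0<\mu\le\mu_0$.*

*Proof.* Normalize $x^*=0$ and $\Phi^*=0$. We have $-2\delta W\le\dot W\le0$, so $W$ stays positive and $x$ stays bounded.

(1) Let

$$V=\Phi(x)-\tfrac{\delta^2}9\|x\|^2+\tfrac12\big\|\dot x+\tfrac{2\delta}3x\big\|^2.$$

Since $\delta^2/9\to4\mu/9<\mu/2$, we have $W+\|x\|^2\le CV$ for large $t$. Differentiation gives

$$dV=-\tfrac{2\delta}{3}\Big(V+\langle\nabla\Phi(x),x\rangle-\Phi(x)-\tfrac{\delta^2}9\|x\|^2\Big)dt+\Big(\tfrac23\langle x,\dot x\rangle+\tfrac{2\delta}9\|x\|^2\Big)d\delta .$$

By strong convexity, $dV\le-\frac23\delta V\,dt+CV|d\delta|$ for large $t$. The claim follows because $\delta$ has finite variation on $[t_0,\infty)$.

(2) Let $U=W+\frac\delta2\langle x,\dot x\rangle$ and $R=\Phi(x)-\frac12\langle\nabla\Phi(x),x\rangle$. Then

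$$dU=-\delta(U-R)\,dt+\tfrac12\langle x,\dot x\rangle\,d\delta,\qquad |R|\le C\|x\|^3.\tag{14}$$

Fix $m\in(\mu,m')$. By part 1, there is $T$ such that $\delta(T)<2\sqrt m$ and $\Phi(x(t))\ge\frac m2\|x(t)\|^2$ for $t\ge T$. On $[T,\infty)$ we then have $|\langle x,\dot x\rangle|\le W/\sqrt m$ and $U\asymp W$. Hence

$$|d\log U+\delta\,dt|\le C\delta\sqrt W\,dt+C|d\delta|.\tag{15}$$

The right side has finite integral by part 1.

(3) Concavity gives $S(r)\ge S(1)\min\{r,1\}$, so $\delta(t)\le\frac2{S(1)}\max\{1/t,\sqrt\mu\}$. Choose $T\ge t_0$ and $\mu_0$ such that $\delta(T)\le\sqrt m/2$ for all $\mu\le\mu_0$. On $[t_0,T]$ the damping is uniformly bounded, so $W\asymp1\asymp e^{-I}$ there.

For $t\ge T$ we have $\frac34W\le U\le\frac54W$. Convexity gives $R\le\frac12\Phi(x)\le\frac23U$. Thus (14) yields $W\le Ce^{-I/3}$, and (15) concludes the proof. None of the constants depends on $\mu$. ∎

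**Corollary 2.6.** *In the setting of Theorem 2.5(3), suppose that $J<\infty$ and $S'(r)=\kappa+O(r)$ as $r\downarrow0$. Then, uniformly for $t\ge t_0$ and small $\mu$,*

$$W(t)\asymp\Big(\frac1t+\sqrt\mu\Big)^{\gamma}e^{-2\sqrt\mu\,t},$$

*whereas the strongly convex endpoint has $W(t)\asymp e^{-2\sqrt\mu\,t}$.*

*Proof.* We have $I(t)=2\sqrt\mu(t-t_0)+\int_{\sqrt\mu t_0}^{\sqrt\mu t}\varepsilon$. By (6), $\varepsilon(r)=\gamma/r+O(1)$ on $(0,1]$, and $\varepsilon$ is integrable on $[1,\infty)$. ∎

**Remark 2.7.** The corollary covers all four families of [1]. When $\mu$ strongly underestimates the curvature, they gain a permanent factor of order $\mu^{\gamma/2}$ over the endpoint, and of order $\mu^{(\gamma-3)/2}$ over the equality branch. This is consistent with the ordering by $\gamma$ reported in [1, Section 4.1].

The polynomial function $S(r)=1-(1+\kappa r/p)^{-p}$ is considered in [1] only for $p>1$. It is a transition function for every $p>0$, because $2S'\le1-S$. It has $J=\infty$ exactly when $p\le1/2$. For these $p$, Theorem 2.5(1) gives $W=o(e^{-4\sqrt\mu t/3})$ on every $\mu$-strongly convex objective. On every objective covered by Theorem 2.5(2), the energy is smaller by an unbounded factor than that of the endpoint and of every transition allowed in [1]. Remark 2.3 gives the price at $\lambda=\mu$.

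## 3 Discrete accelerated schemes

This section proves the conservation law and a common threshold for (2), with no small-step limit.

### 3.1 Schedules and their profiles

Since $x_0=x_1$, we may set $\beta_1=0$. We call $(\beta_k)$ a *schedule* if $0<\beta_k\le\beta$ for $k\ge2$. It is *summable* if $\sum(\beta-\beta_k)<\infty$. The first formula in (4) gives

$$(1-h^2)(\beta-\beta_k)=h\frac{(1-\sigma_{k+1})^2}{\sigma_{k+1}}+(\sigma_{k+1}-\sigma_k)\Big(\frac1{\sigma_{k+1}}-h\Big).$$

Thus every sampled transition is a schedule that increases to $\beta$, and it is summable exactly when $J<\infty$.

The rule of Chambolle and Pock uses the same formula for $\beta_k$, with $\sigma_1=h$, $\sigma_k\uparrow1$ and $\sigma_{k+1}^2-\sigma_k^2=h\sigma_{k+1}(1-\sigma_k^2)$. Telescoping shows that it is summable too.

Let $\Phi(x)=\lambda x^2/2$ with $\mu<\lambda<1/s$. Put

$$\ell=\sqrt{s\lambda},\qquad w=\sqrt{1-s\lambda},\qquad \rho_k=\frac{1-\beta_k}{1+\beta_k}\in[h,1].$$

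Then $x_{k+1}=w^kQ_kx_1$ (compare [13]), where

$$Q_0=1,\qquad Q_1=w,\qquad Q_k=(1+\beta_k)wQ_{k-1}-\beta_kQ_{k-2}.\tag{16}$$

Define

$$E_k(\rho)=(1+\rho)Q_k^2-2wQ_kQ_{k-1}+(1-\rho)Q_{k-1}^2.$$

Direct calculation gives $E_1(\rho)=(1-\rho)\ell^2$, $E_k(\rho_k)=\beta_kE_{k-1}(\rho_k)$ for $k\ge2$, and

$$(1+\rho)E_k(\rho)=\big((1+\rho)Q_k-wQ_{k-1}\big)^2+(\ell^2-\rho^2)Q_{k-1}^2.\tag{17}$$

The endpoint has $E_k(h)=\beta^{k-1}E_1(h)$, so we define

$$G(\lambda)=\lim_{k\to\infty}\beta^{1-k}E_k(h)/E_1(h).$$

Since $E_k$ is affine in $\rho$ and $E_k(\ell)\ge0$, the quotient $E_k(\rho)/(\ell-\rho)$ is nondecreasing for $\rho<\ell$. For a nondecreasing schedule and $\rho_{n+1}\le\rho<\ell$, induction then gives

$$\frac{E_k(h)}{\ell-h}\le\beta_{n+1}\cdots\beta_k\,\frac{E_n(\rho)}{\ell-\rho},\qquad k>n.$$

As $\ell-h\le(1-h)\ell$, we obtain the counterpart of (9):

$$\limsup_{k\to\infty}\frac{\beta^{1-k}E_k(h)}{E_1(h)}\le\frac{\beta^{1-n}E_n(\rho)}{\ell(\ell-\rho)}\prod_{k>n}\frac{\beta_k}\beta.\tag{18}$$

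### 3.2 Conservation and incomparability

We use the following theorem of Máté and Nevai [18, 19]. Let $p_k$ be the orthonormal polynomials of a probability measure $\alpha$, with

$$c\,p_k(c)=a_{k+1}p_{k+1}(c)+a_kp_{k-1}(c),\qquad a_k\to\tfrac12,\qquad \sum|a_{k+1}-a_k|<\infty.$$

Then $\alpha$ is absolutely continuous on $(-1,1)$, its density $\alpha'$ is positive and continuous there, and

$$p_k(c)^2-p_{k-1}(c)p_{k+1}(c)\to\frac{2\sqrt{1-c^2}}{\pi\alpha'(c)},\qquad -1<c<1.\tag{19}$$

**Theorem 3.1.**

1. *For a summable schedule, $G$ exists and is positive and continuous on $(\mu,1/s)$, and*
$$\int\log G\,d\nu_s=0.$$
*The sequence $(\beta w^2)^{-k/2}x_{k+1}$ is a sinusoid up to $o(1)$, whose squared amplitude is $G(\lambda)$ times that of the endpoint.*
2. *For any two different summable schedules, both $\{G_1<G_2\}$ and $\{G_2<G_1\}$ are nonempty open sets.*
3. *If $\beta_k\uparrow\beta$ and the schedule is not summable, then $G\equiv0$.*

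*Proof.* (1) For $0<|\zeta|\le1$, put $c=(\zeta+\zeta^{-1})/2$ and $w=\sqrt{1-h^2}\,c$. Set $Y_k=\beta^{-k/2}Q_k$ and $D_k=Y_k-\zeta Y_{k-1}$. Then $Y_0=1$ and

$$Y_k=2c\,\frac{1+\beta_k}{1+\beta}\,Y_{k-1}-\frac{\beta_k}\beta\,Y_{k-2},\qquad k\ge1.\tag{20}$$

Both $\zeta^kY_k$ and $\zeta^kD_k$ are polynomials in $\zeta^2$ that do not vanish at $0$. On the unit circle, $E_k(h)=(1+h)\beta^k|D_k|^2$.

*Absence of zeros.* We claim that $D_k\ne0$ for $0<|\zeta|\le1$. There are three cases.

- Let $\zeta$ be nonreal with $|\zeta|<1$. By induction, $\operatorname{Im}(Y_k/Y_{k-1})$ has the sign of $\operatorname{Im}c$. This is opposite to the sign of $\operatorname{Im}\zeta$.
- Let $\zeta\in(0,1]$, so that $c\ge1$. Then $Y_k/Y_{k-1}>1$ by induction, because $2\frac{1+\beta_k}{1+\beta}-\frac{\beta_k}\beta\ge1$, strictly for $k=1$. Negative $\zeta$ follows by parity.
- Let $\zeta$ be nonreal with $|\zeta|=1$. Then $Y_k$ and $Y_{k-1}$ are real and not both zero.

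In the last case we also have $|D_k|\ge|\operatorname{Im}\zeta|\,|Y_{k-1}|$. The maximum principle now gives

$$\Big|\frac{(1-\zeta^2)Y_{k-1}}{\zeta D_k}\Big|\le2\qquad(|\zeta|\le1).\tag{21}$$

*The logarithm of the limit.* For $k\ge2$, let $D_k(b)$ denote $D_k$ with $\beta_k$ replaced by $b$. It is affine in $b$, with

$$D_k(\beta)=\frac{D_{k-1}}\zeta,\qquad D_k(0)=\frac{1-\beta\zeta^2}{(1+\beta)\zeta}\,Y_{k-1}.$$

For $0<b\le\beta$ set

$$M_k(b)=\frac{b\,\partial_bD_k(b)}{D_k(b)}=1-\frac{D_k(0)}{D_k(b)}.$$

We regard it as a function of $z$ through $\zeta^2=(1-hz)/(1+hz)$. It is rational, with no poles in $\operatorname{Re}z\ge0$. Applying (21) to the modified schedule gives $|M_k|\le2+1/(h|z|)$. At $z=1$ we may take $w=1$. Then $Q_k=1$ for every $b$, and so $M_k=0$.

Since $\sum_{k\ge2}\log(\beta/\beta_k)<\infty$, dominated convergence shows that

$$\Psi(z)=-\sum_{k\ge2}\int_{\beta_k}^\beta M_k(b)\,\frac{db}b$$

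satisfies the hypotheses of Lemma 2.1. Moreover, $e^\Psi=\lim\zeta^{k-1}D_k/D_1$.

For $z=i\omega$ we have $|\zeta|=1$ and $w^2=(1-h^2)/(1+h^2\omega^2)$, which is (5). Hence $\log G=2\operatorname{Re}\Psi(i\omega)$, and the conservation law follows. The amplitude statement follows from $Y_{k-1}=-\operatorname{Im}D_k/\operatorname{Im}\zeta$.

(2) By part 1, it suffices to show that $G$ determines the schedule. Write (20) as $cY_{k-1}=A_kY_k+B_kY_{k-2}$. Both $A_k-\frac12$ and $B_k-\frac12$ are absolutely summable. By Favard's theorem, the polynomials

$$p_k=Y_k\prod_{j=1}^k\sqrt{A_j/B_{j+1}}$$

are orthonormal for an even probability measure $\alpha$, with $a_k=\sqrt{A_kB_{k+1}}$. The product has a finite positive limit.

The associated Jacobi matrix has essential spectrum $[-1,1]$. It has no eigenvalue with $|c|\ge1$, because $|Y_k(c)|\ge1$ there. Hence $\alpha$ is carried by $(-1,1)$.

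For $0<c<1$ the $Y_k$ are bounded, so (20) gives

$$Y_k^2-Y_{k-1}Y_{k+1}=|D_k|^2+o(1)\to|D_1|^2G.$$

By (19), $\alpha'$ is proportional to $\sqrt{1-c^2}/(|D_1|^2G)$. Since $D_1$ does not depend on the schedule, $G$ determines $\alpha$. It therefore determines each polynomial $Q_k$, which is normalized by $Q_k=1$ at $w=1$. Finally, $1+\beta_k$ is the ratio of the leading coefficients of $Q_k$ and $Q_{k-1}$.

(3) Take $n$ with $\rho_{n+1}<\ell$. The product in (18) is zero. ∎

In particular, the endpoint, the Chambolle–Pock rule and the distinct sampled schedules of [1] are pairwise incomparable on quadratics.

### 3.3 A threshold common to all sampled transitions

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every transition function and every $\lambda\in[25\mu,1/s)$, the schedule (4) satisfies*

$$G(\lambda)<1\qquad\text{and}\qquad G(\lambda)\le(C\mu/\lambda)^{\gamma/2}.$$

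*Proof.* Put $\Lambda=\lambda/\mu$ and $S_k=S(kh)$. Since $h^2\Lambda=\ell^2<1$, we have $h<\Lambda^{-1/2}\le1/5$.

*Choice of a switching index.* Let $r_k=Q_k/Q_{k-1}$. Then $r_1=w$ and, as long as $r_{k-1}>0$,

$$(1+\rho_k)r_k+\frac{1-\rho_k}{r_{k-1}}=2w.\tag{22}$$

Equivalently, $r_k=w-\beta_k(1/r_{k-1}-w)$. Since $\beta_k$ increases, the $r_k$ decrease by induction.

If all $r_k$ are positive, the arithmetic–geometric mean inequality in (22) gives $r_k/r_{k-1}\le w^2/(1-\rho_k^2)$. This bound tends to $w^2/(1-h^2)<1$, so $r_k\to0$. In any case there is a first $n\ge1$ with $r_n\le\sqrt{\beta_{n+1}}$.

We choose $\rho\in[\rho_{n+1},\rho_n]$ such that $\tau=\sqrt{1-\rho^2}$ satisfies

$$\tau>w,\qquad|(1+\rho)r_n-w|\le\tau-w.\tag{23}$$

- If $r_n\le\sqrt{\beta_n}$, then $n\ge2$, and we take $\rho=\rho_n$. From $r_{n-1}>\sqrt{\beta_n}$ and (22) we get $2w-\tau<(1+\rho)r_n\le\tau$.
- Otherwise, take $\rho<\rho_n$ with $r_n^2=(1-\rho)/(1+\rho)$, so that $(1+\rho)r_n=\tau$. Monotonicity of the $r_k$ and $r_n<1$ give
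$$2w\le(1+\rho_n)r_n+\frac{1-\rho_n}{r_n}<(1+\rho)r_n+\frac{1-\rho}{r_n}=2\tau.$$

Thus (23) holds in both cases, and $\rho<\ell$. By (17),

$$\frac{E_n(\rho)}{(\ell-\rho)Q_{n-1}^2}\le\frac{2\tau}{\tau+w}\cdot\frac{\ell+\rho}{1+\rho}\le\frac{4\ell}{(1+w)(1+\ell)}\le2\ell .$$

Inserting this into (18) gives

$$G(\lambda)\le2\prod_{k<n}\frac{r_k^2}\beta\ \prod_{k>n}\frac{\beta_k}\beta.\tag{24}$$

*The first product.* For $k<n$ let $N_k=1-2\ell^{-2}\log r_k$. Rewrite (22) as

$$(1+\rho_k)(1-r_k)=2(1-w)+(1-\rho_k)(1/r_{k-1}-1).$$

Using $1-r\le-\log r\le1/r-1$ and $2(1-w)\ge\ell^2$, we get $N_1\ge2$ and $N_k\ge2+\beta_kN_{k-1}$.

By [1, Theorem 3.3(i)], whose proof does not use $\xi<\infty$,

$$(1-h\sigma_{k+1})\sigma_k^2\ge\sigma_{k+1}(\sigma_{k+1}-h).$$

Together with $\sigma_{k+1}-h\le\sigma_k$, this gives

$$\beta_k\sigma_k\ge(1-h/\sigma_k)(\sigma_{k+1}-h)\ge\sigma_{k+1}-2h.$$

By induction, $N_k\ge\sigma_{k+1}/h$, that is, $-2\log r_k\ge h(1-h)\Lambda S_k$. Also $-\log\beta\le2.03h$ for $h\le1/5$. Hence

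$$\log(r_k^2/\beta)\le h\,(2.03-0.8\Lambda S_k),\qquad k<n.$$

*The second product.* Formula (4) can be written as

$$\frac{\beta_k}\beta=\frac{S_{k-1}}{S_k}\big(1-h\phi(S_k)\big),\qquad\phi(x)=\frac{(1-x)_+^2}{h+(1-h)x}.$$

The function $\phi$ is nonincreasing. Telescoping in (24) and comparing sums with integrals, we obtain

$$\log G\le\log(2S_n)+\int_0^{(n-1)h}(2.03-0.8\Lambda S)\,dr-\int_{(n+1)h}^\infty\phi(S)\,dr.\tag{25}$$

*Use of concavity.* Put $a=S_{n-1}$. Since $S'\le1/2$, we have $2S_n\le2a+h$ and $S_{n+1}\le a+h$.

Substitute $x=S(r)$. The integral terms in (25) become $\int_0^1f\psi\,dx$, where $\psi=1/(S'\circ S^{-1})$ is nondecreasing and at least $\gamma-1$. The function $f$ equals $2.03-0.8\Lambda x$ on $[0,a]$, zero on $(a,S_{n+1})$, and $-\phi$ afterwards.

There is $x_0<1$ such that $f\ge0$ to the left of $x_0$ and $f\le0$ to the right. Therefore $\int f\psi\le\psi(x_0)\int f$. Moreover,

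$$\int_0^1f\le K:=2.03a-0.4\Lambda a^2-\int_{a+h}^\infty\phi .$$

Using $\phi(x)\ge(1-x)_+^2$ and then the tangent at $a=0.1$, we find

$$\int_{a+h}^\infty\phi\ge\tfrac13(0.8-a)_+^3\ge0.163-0.49a.$$

Thus $K\le2.52a-10a^2-0.163<0$, and (25) gives

$$\log G\le\log(2a+h)+(\gamma-1)K.\tag{26}$$

If $a\le0.4$, both terms are negative. If $a>0.4$, then $K\le2.03a-10a^2<-0.78$, so $\log G<\log2.2-1.56<0$. This proves that $G<1$.

Finally, $\phi(x)\ge1/(x+h)-2$ on $[0,1]$, so $\int_{a+h}^\infty\phi\ge-\log(a+2h)-2$. Put $b=a\sqrt\Lambda$. Using $h<\Lambda^{-1/2}$ and $\gamma-1\ge2\gamma/3$ in (26), we get

$$\log G\le\gamma\Big(4.03+\log(b+2)-\tfrac4{15}b^2-\tfrac12\log\Lambda\Big).$$

The terms involving $b$ are bounded above by an absolute constant. ∎

## 4 Explicit profiles

The hyperbolic family can be solved exactly by Jacobi functions [20]. This shows how close Theorem 2.4 is to optimal.

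**Proposition 4.1.** *Let $\mu=1$, $t_0=0$ and $S(r)=\tanh(\kappa r)$. With $n=1/(2\kappa)$ and $\omega=\sqrt{\lambda-1}$,*

$$G(\lambda)=\frac{16^n\,\Gamma(n+1)^2}{\cosh(\pi n\omega)\,|\Gamma(n+1+in\omega)|^2}.$$

*Proof.* In the variable $r=\kappa t$ the equation reads

$$u''+\big((2n+1)\coth r+(2n-1)\tanh r\big)u'+4n^2\lambda u=0.$$

With $z=i\omega$, its regular solution is ${}_2F_1(n-nz,n+nz;n+1;-\sinh^2r)$. The connection formula at infinity gives $e^tu=2\operatorname{Re}(C(z)e^{zt})+o(1)$, where

$$C(z)=\frac{4^{n-nz}\,\Gamma(n+1)\Gamma(2nz)}{\Gamma(n+nz)\Gamma(1+nz)}.$$

For the endpoint the corresponding coefficient is $(1+z)/(2z)$. By the duplication formula, the ratio of the two coefficients is

$$\frac{4^n\,\Gamma(n+1)\Gamma(nz+\frac12)}{\sqrt\pi\,\Gamma(nz+n+1)}.$$

Take its squared modulus and use $|\Gamma(\frac12+iy)|^2=\pi/\cosh\pi y$. ∎

The profile tends to $16^n$ as $\lambda\downarrow1$, so the loss is unbounded over this family. By Stirling's formula, $G(\lambda)\asymp\lambda^{-\gamma/2}$ as $\lambda\to\infty$. The exponent in (12) is therefore sharp for every $\gamma\ge3$.

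The two hyperbolic choices tested in [1] have elementary profiles:

| Choice | $G(\lambda)$ | $\lambda\downarrow1$ | $\lambda=2$ | $\lambda=6$ | $\lambda=100$ |
|---|---|---|---|---|---|
| $\gamma=3$ (equality branch) | $\dfrac{16\tanh(\pi\omega)}{\pi\omega\lambda}$ | $16$ | $2.54$ | $0.380$ | $0.0051$ |
| $\gamma=4$ | $\dfrac{64}{\lambda(9\lambda-8)}$ | $64$ | $3.20$ | $0.232$ | $0.00072$ |

The equality branch has $G(3.3)>1.01$. Hence the best threshold valid for all transition dynamics started at $t_0=0$ lies between $3.3\mu$ and $6\mu$.

## 5 Conclusion

A transition to the strongly convex Nesterov coefficient leaves a permanent effect. When $\int(1-S)^2<\infty$, it redistributes error among curvatures under an exact conservation law. The loss always lies within a fixed multiple of $\mu$, and all higher curvatures gain. Transitions with $\int(1-S)^2=\infty$ gain without bound at every curvature above $\mu$.

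The constants $6$ and $25$ are not claimed to be optimal. Our nonquadratic estimates concern continuous time, and their extension to the composite algorithms remains open.
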